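# Distributed Adaptive Control of Continuous-time Stochastic Systems: Sharp Trade-offs Between Regret and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies adaptive linear quadratic control over a network whose agents operate copies of one unknown continuous-time system, have their own costs, and communicate at discrete instants. The states are observed, the noise is white, and the parameter lies in a known compact set with nonempty interior on which stabilizability, noise controllability and a constant rank condition hold. For every prescribed communication schedule, we determine the minimax regret up to constant factors. With $M$ rounds in a horizon $T$, the best regret has order $\mu(T^{1/\mu}-1)$, where $\mu=2+\lfloor M/\rho\rfloor$ and $\rho$ is the graph distance within which the optimal closed loops are jointly exciting. When $\rho$ is finite, diffusion least squares with certainty equivalence attains this order after a start-up and probing phase. With $\beta\log_2T$ bits per link, sent at prescribed instants, the best regret is $T^{\max\{0,1/2-\chi\beta\}+o(1)}$, where $\chi$ is an explicit cut ratio of the graph.

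## 1 Introduction

Distributed estimation allows a group of agents to identify a parameter that none of them could identify alone. A main reason to develop it without independence or stationarity assumptions is to use it in feedback loops. Xie et al. (2021) analyzed a diffusion least squares (LS) algorithm under a cooperative excitation condition. Zhu and Liu (2023) treated continuous-time systems by a hybrid algorithm, which adapts continuously and diffuses information at instants $t_1,t_2,\dots$. Their excitation condition is an assumption on the signals, with a lag in rounds equal to the diameter of the graph. They left distributed adaptive control open. Their formulation suggests a quantitative question: what does cooperation gain in control, and how much diffusion does this gain require?

For a single agent, adaptive linear quadratic (LQ) control has been studied extensively. Duncan et al. (1999) achieved the optimal average cost in continuous time by diminishing excitation. A linear feedback hides parameter directions on which the optimal gain depends (Polderman, 1986). In discrete time this forces regret of order $\sqrt T$, unless prior structure removes those directions (Simchowitz and Foster, 2020; Cassel et al., 2020; Ziemann and Sandberg, 2025). Liu (2026a,b) studies the boundary between logarithmic and square-root regret, and minimax rates on fixed parameter sets.

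Data from different controllers can restore identifiability (Gustavsson et al., 1977). Xu et al. (2024) exploited task diversity in reinforcement learning, and Woo et al. (2026) obtained logarithmic regret from diverse rewards in federated learning. Regret upper bounds for several linear systems that share information are given by Chang and Shahrampour (2021), Lee et al. (2024), and Sadeghi Hafshejani and Shirani Faradonbeh (2026). Han et al. (2026) consider quantized communication for one plant. Trade-offs between rounds and regret are known for bandits (Perchet et al., 2016; Gao et al., 2019; Karpov and Zhang, 2023). To our knowledge, the optimal regret of a network of adaptive controllers has not been determined as a function of its communication.

We determine it for the white noise model of Section 2, under Assumptions 1–3. No stabilizing gain needs to be known. The main contributions are the following.

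1. For every prescribed schedule, we give a formula for the minimax regret, with constants independent of the schedule and the horizon. If the network is jointly exciting, the estimator of Zhu and Liu attains it after a start-up and probing phase. The required excitation of the adaptive loop is proved.
2. With $M$ rounds, the optimal order is $\mu(T^{1/\mu}-1)$, where $\mu=2+\lfloor M/\rho\rfloor$. Each group of $\rho$ rounds moves the regret one step along $T^{1/2},T^{1/3},T^{1/4},\dots$. For finite $\rho$, order $\log T$ rounds are necessary and sufficient for logarithmic regret. For $\rho=1$ and fixed $M$, event triggering does not improve the order.
3. With $\beta\log_2T$ bits per link and any number of prescribed rounds, the optimal exponent is $\max\{0,1/2-\chi\beta\}$. Thus distances determine the value of a round, and cuts determine the value of a bit.

Section 2 states the problem and the algorithm, which is analyzed in Section 3. Sections 4 and 5 treat rounds and bits. Section 6 gives an example, and Section 7 concludes.

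## 2 Problem Formulation

### 2.1 Preliminaries

**Notation.** The Frobenius norm is $\|\cdot\|$, and $X\ge Y$ means that $X-Y$ is positive semidefinite. The positive constants $c,C,T_0$ may change from line to line. They depend on the known model, costs, weighted graph and parameter set, but not on the true parameter, horizon, schedule or policy. We write $f\asymp g$ if $cg\le f\le Cg$. For a random matrix, $Z=O_L(a)$ means that $E\|Z\|^\gamma\le C_\gamma a^\gamma$ for all $\gamma\ge1$. Such bounds multiply, by Hölder's inequality.

**Graphs.** The agents form the vertex set $\mathcal V=\{1,\dots,N\}$ of an undirected graph with distance $\operatorname{dist}$. The weight matrix $\mathcal A=(a_{ij})$ is symmetric and stochastic, with $a_{ij}>0$ exactly when $\operatorname{dist}(i,j)\le1$. The entries of $\mathcal A^h$ are $a_{ij}^{(h)}$. For $\mathcal S\subset\mathcal V$, the number of edges between $\mathcal S$ and its complement is $|\partial\mathcal S|$.

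**Martingales.** A continuous local martingale $Z$ with $Z_0=0$ satisfies, for $\alpha,\ell>0$,
$$P\Big(\sup_t\big(Z_t-\tfrac\alpha2\langle Z\rangle_t\big)\ge\ell\Big)\le e^{-\alpha\ell}.\tag{1}$$
In particular, for fixed $c',C'>0$, the probability that $|Z_t|\ge c'\ell$ while $\langle Z\rangle_t\le C'\ell$ is exponentially small in $\ell$.

### 2.2 The Control Problem

Agent $i$ chooses $u_i\in\mathbb R^m$ and observes $y_i\in\mathbb R^l$ and $x_i\in\mathbb R^n$, where
$$dy_i=\theta^\top\phi_i\,dt+dw_i,\qquad dx_i=(A_0x_i+B_0u_i)\,dt+G\,dy_i,\qquad \phi_i=\begin{bmatrix}x_i\\u_i\end{bmatrix}.\tag{2}$$
The initial values are zero, and the $w_i$ are independent standard Wiener processes. The matrices $A_0,B_0,G$ are known, and $G$ has full column rank. The unknown $\theta$ lies in a known compact set $\Theta\subset\mathbb R^{(n+m)\times l}$ with nonempty interior. With $[A\ B]=[A_0\ B_0]+G\theta^\top$, we have
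$$dx_i=(Ax_i+Bu_i)\,dt+G\,dw_i.$$
We suppose that $(A,B)$ is stabilizable for every $\theta\in\Theta$.

**Remark 1.** Taking $G=I$, $A_0=0$ and $B_0=0$ gives a completely unknown pair $(A,B)$. The model $a(S)y=Sb(S)u+w$, which is the white noise case of Zhu and Liu (2023), also has the form (2). Here $S$ is the integral operator, $x=(y,\dots,S^{p-1}y,Su,\dots,S^{q-1}u)^\top$ with $p\ge1$, and $G$ is the first unit vector.

Agent $i$ has the running cost $x_i^\top Q_ix_i+u_i^\top R_iu_i$, with $Q_i,R_i$ positive definite. Let $P_i(\theta)$ be the positive definite solution of
$$A^\top P+PA-PBR_i^{-1}B^\top P+Q_i=0,$$
and put
$$K_i(\theta)=-R_i^{-1}B^\top P_i(\theta),\qquad U_i(\theta)=\begin{bmatrix}I\\K_i(\theta)\end{bmatrix}.$$
These functions are analytic near $\Theta$, hence Lipschitz on $\Theta$. The regret is
$$\operatorname{Reg}(T)=\sum_{i=1}^N\int_0^T\nu_i^\top R_i\nu_i\,dt,\qquad \nu_i=u_i-K_i(\theta)x_i.$$
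By Itô's formula, its mean is the excess expected cost, with terminal weights $P_i(\theta)$, over controllers that know $\theta$.

A *schedule* $\mathbf t$ consists of deterministic instants $0\le t_1\le\dots\le t_M\le T$. Put $t_k=0$ for $k\le0$ and $t_{M+1}=T$. In round $k$, at time $t_k$, every agent sends a message to each neighbor. Rounds at the same instant take place in order.

A *policy* specifies the inputs and messages of agent $i$ as measurable nonanticipative functions of $y_i$, the messages already received, and a common random seed $\xi$. Messages are unrestricted until Section 5. For $t\in[t_k,t_{k+1})$ and $j\ne i$,
$$u_i(t)\text{ depends on }y_j\text{ only through its path on }[0,t_{k+1-\operatorname{dist}(i,j)}].\tag{3}$$

Let $P^0$ be the measure under which the $y_i$ are independent Wiener processes, independent of $\xi$. A policy is *admissible* if its inputs are square integrable $P^0$-almost surely and
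$$L_\theta=\exp\sum_j\Big(\int_0^T\phi_j^\top\theta\,dy_j-\frac12\int_0^T\|\theta^\top\phi_j\|^2dt\Big)\tag{4}$$
has mean one for every $\theta\in\Theta$. By Girsanov's theorem, $P_\theta=L_\theta P^0$ is then the law of the closed loop. All policies constructed below use linear feedback with bounded gains. They are admissible by the Beneš linear growth criterion (Karatzas and Shreve, 1991, Corollary 3.5.16).

The minimax regret of a schedule is
$$\mathcal R(T,\mathbf t)=\inf_{\text{admissible policies}}\ \sup_{\theta\in\Theta}E_\theta\operatorname{Reg}(T).$$

### 2.3 Distributed LS Control Algorithm

The algorithm uses two small constants $\varepsilon_1$ and $\varepsilon$, which are fixed in Section 3. We first describe it from a *warm start*. This means that $x_i(0)=O_L(1)$ and that agent $i$ has a coarse estimate $\bar\theta_i\in\Theta$ with $\|\bar\theta_i-\theta\|\le\varepsilon$, both independent of the future noise. Lemma 2 will remove this requirement.

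For a matrix $\vartheta$, take a nearest point of $\Theta$. Let $[\vartheta]_i$ be this point if it lies within $2\varepsilon$ of $\bar\theta_i$, and let $[\vartheta]_i=\bar\theta_i$ otherwise. Then
$$\|[\vartheta]_i-\theta\|\le\min\{3\varepsilon,\ 2\|\vartheta-\theta\|\}.\tag{5}$$

To *probe around* $\vartheta$ on an interval, agent $i$ divides it into $m+1$ equal pieces and applies the gains $K_i(\vartheta)+\varepsilon_1D_h$, $h=0,\dots,m$. Here $D_0=0$, and for $h\ge1$ the only nonzero entry of $D_h$ is a one in position $(h,1)$.

> **Algorithm 1.** Choose a probing length $H\ge1$. Agent $i$ starts from $V_i=I$ and $\theta_i=0$.
>
> **Step 1: Adaptation.** Between rounds,
> $$d\theta_i=V_i^{-1}\phi_i\,(dy_i-\theta_i^\top\phi_i\,dt)^\top,\qquad dV_i=\phi_i\phi_i^\top dt.$$
>
> **Step 2: Diffusion.** In each round, replace $(V_i,V_i\theta_i)$ by $\sum_ja_{ij}(V_j,V_j\theta_j)$.
>
> **Step 3: Control.** Probe around $\bar\theta_i$ on $[0,H)$. For $t\ge H$ with $t\in[t_k,t_{k+1})$, apply
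> $$u_i(t)=K_i\big([\theta_i(\sigma)]_i\big)x_i(t),\qquad\sigma=\max\{H,t_k\},$$
> where $\theta_i(\sigma)$ is taken after round $k$.

Steps 1 and 2 are the estimator of Zhu and Liu (2023).

## 3 Performance Analysis of Algorithm 1

For a nonempty set $\mathcal S$ of agents, define
$$\mathcal N_{\mathcal S}(\theta)=\{\Delta\in\mathbb R^{n+m}:U_j(\theta)^\top\Delta=0\text{ for all }j\in\mathcal S\}.$$
These are the directions that $\mathcal S$ leaves unexcited when its members act optimally. The following assumptions are in force from now on.

**Assumption 1.** The graph is connected.

**Assumption 2.** The pair $(A+BK_i(\theta),G)$ is controllable for every $i$ and every $\theta\in\Theta$.

**Assumption 3.** For each $\mathcal S$, the dimension $\delta(\mathcal S)=\dim\mathcal N_{\mathcal S}(\theta)$ is constant on $\Theta$.

**Remark 2.** Assumption 2 is automatic when $G=I$. Since the gains are analytic, Assumption 3 holds in a neighborhood of almost every stabilizable parameter. In the example of Section 6, both hold whenever the input gain is nonzero.

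The *excitation radius* $\rho$ is the least integer such that every graph ball $\mathcal S$ of radius $\rho$ has $\delta(\mathcal S)=0$. We set $\rho=\infty$ if there is none. The *cut ratio* is
$$\chi=\min_{\mathcal S:\ \delta(\mathcal S)>0}\frac{|\partial\mathcal S|}{l\,\delta(\mathcal S)}.$$
A single agent has $\delta=m$, so $\rho\ge1$. The conditions $\delta(\mathcal V)=0$, $\rho<\infty$ and $\chi>0$ are equivalent. Under them, $\rho$ is at most the diameter.

For a schedule, put
$$\tau(t)=t_{k+1-\rho}\qquad\text{for }t\in[t_k,t_{k+1}),$$
with $\tau\equiv0$ if $\rho=\infty$. By time $t$, each agent can have received all data collected within distance $\rho$ up to time $\tau(t)$.

**Lemma 1.** *There is $\varepsilon_1>0$ with the following property. Let $x_i(0)=O_L(1)$ and $u_i=K(t)x_i$, where the adapted gain satisfies $\|K(t)-K_i(\theta)\|\le2\varepsilon_1$. Then $\sup_{t\le s\le t+1}\|x_i(s)\|=O_L(1)$ uniformly in $t$. For a deterministic interval $J$ of length $\ell$ and $X=\int_Jx_ix_i^\top dt$,*
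$$P_\theta\big(c_1\ell I\le X\le C_1\ell I\big)\ge1-C_\gamma\ell^{-\gamma}\quad\text{for all }\gamma\ge1,\tag{6}$$
$$(I+X)^{-1}=O_L\Big(\frac1{1+\ell}\Big),\qquad\int_Jx_i\,dw_i^\top=O_L(\sqrt\ell).\tag{7}$$

**Proof.** Put $F=A+BK_i(\theta)$ and drop the index $i$. We have $F^\top P+PF\le-Q$, and the closed-loop matrix differs from $F$ by $O(\varepsilon_1)$. For small $\varepsilon_1$, Itô's formula gives
$$d(x^\top Px)\le(C-c\|x\|^2)\,dt+2x^\top PG\,dw.\tag{8}$$
The same computation for powers of $x^\top Px$ bounds all moments uniformly in time. The Burkholder–Davis–Gundy inequality then gives the bounds on the supremum and on the stochastic integral.

Let $\Sigma$ solve $F\Sigma+\Sigma F^\top+GG^\top=0$. Assumption 2 and compactness give $\Sigma\ge cI$. Integrating $d(xx^\top)$ over $J=[a,b]$ and inverting the Lyapunov operator, we obtain
$$\|X-\ell\Sigma\|\le C\varepsilon_1\|X\|+C\Big(\|x(a)\|^2+\|x(b)\|^2+\Big\|\int_Jx\,dw^\top\Big\|\Big).\tag{9}$$
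For small $\varepsilon_1$, the event in (6) occurs whenever the bracket is at most $c\ell$. The bracket is $O_L(1+\sqrt\ell)$, so Markov's inequality proves (6). The first bound in (7) follows from (6) and $I+X\ge I$. ∎

We fix $\varepsilon$ so small that $\|K_i(\theta')-K_i(\theta)\|\le\varepsilon_1$ whenever $\|\theta'-\theta\|\le3\varepsilon$, and that (11) below holds. Lemma 1 then applies to Algorithm 1.

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that $\rho<\infty$ or $M=0$. From a warm start, Algorithm 1 satisfies*
$$E_\theta\operatorname{Reg}(T)\le C\Big(H+\int_0^T\frac{dt}{H+\tau(t)}\Big)$$
*for every schedule, every $H\ge1$ and every $\theta\in\Theta$.*

**Proof.** Probing contributes at most $CH$. Fix $i$ and $t\ge H$ with $t\in[t_k,t_{k+1})$. Put $\sigma=\max\{H,t_k\}$, $s=\max\{H,\tau(t)\}$ and $V=V_i(\sigma)$. Steps 1 and 2 give
$$V=I+\sum_j\int_0^\sigma\omega_j\phi_j\phi_j^\top dt',\qquad V\big(\theta_i(\sigma)-\theta\big)=-\theta+\sum_j\int_0^\sigma\omega_j\phi_j\,dw_j^\top,\tag{10}$$
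where $\omega_j=a_{ij}^{(k-h)}$ on $[t_h,t_{h+1})$. The number $a_{ij}^{(h)}$ is positive exactly when $h\ge\operatorname{dist}(i,j)$, and it tends to $1/N$. Hence every nonzero weight is at least $c$. In particular, $\omega_i\ge c$ on $[0,\sigma)$, and $\omega_j\ge c$ on $[0,\tau(t))$ if $\operatorname{dist}(i,j)\le\rho$.

We first show that $V\ge csI$ outside an event of probability $C_\gamma s^{-\gamma}$. If $\tau(t)\le2H$, apply (6) to the probing pieces of agent $i$. The claim follows because the graphs of the probing gains span $\mathbb R^{n+m}$, uniformly in $\bar\theta_i$.

If $\tau(t)>2H$, let $\mathcal S$ be the ball of radius $\rho$ around $i$. Apply (6) to its members on $[H,s]$, which has length $\ell\ge s/2$. Their gains are within $C\varepsilon$ of the optimal ones. Thus, for all unit vectors $\Delta$,
$$\sum_{j\in\mathcal S}\int_H^s(\Delta^\top\phi_j)^2dt'\ge\ell\sum_{j\in\mathcal S}\Big(\frac{c_1}2\|U_j(\theta)^\top\Delta\|^2-C\varepsilon^2\Big)\ge c\ell.\tag{11}$$
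The last step uses $\delta(\mathcal S)=0$, compactness and the choice of $\varepsilon$. This proves the claim. Since $V\ge I$, we conclude that $V^{-1}=O_L(1/s)$.

Now split the right side of the second identity in (10) at time $s$. The part before $s$, including $-\theta$, is $O_L(\sqrt s)$. After multiplication by $V^{-1/2}$ it is $O_L(1)$.

The part after $s$ is empty if $M=0$, and otherwise consists of at most $N\rho$ pieces. Each piece belongs to one agent $j$ and one interval $J$, on which the weight and the gain are constant. So $\phi_j=Ux_j$ there, with $U$ constant and bounded. If the weight is nonzero, then $V\ge cU(I+X)U^\top$ with $X=\int_Jx_jx_j^\top dt'$. By (7),
$$\Big\|V^{-1/2}U\int_Jx_j\,dw_j^\top\Big\|\le C\Big\|(I+X)^{-1/2}\int_Jx_j\,dw_j^\top\Big\|=O_L(1).$$
Adding the pieces gives $V^{1/2}(\theta_i(\sigma)-\theta)=O_L(1)$, and hence
$$\theta_i(\sigma)-\theta=O_L(s^{-1/2}).\tag{12}$$
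By (5) and Lemma 1, $E_\theta\|\nu_i(t)\|^2\le C/(H+\tau(t))$. Integration completes the proof. ∎

The next lemma removes the warm start. It uses the supervisory device of a finite cover and a monitor; compare Liu (2026b).

**Lemma 2.** *Consider a policy that uses linear feedback with bounded gains and, from a warm start, keeps the gain of each agent $i$ within $2\varepsilon_1$ of $K_i(\theta)$. For $T\ge T_0$, it can be run without a warm start, after a start-up of deterministic length $T_1\le C\log T$. This needs no additional communication and adds at most $C\log T$ to its expected regret bound.*

**Proof.** Choose an $\varepsilon$-net $\theta^1,\dots,\theta^{h_0}$ of $\Theta$. In *trial* $h$, begun at a time $a$, an agent probes around $\theta^h$ for a time $\ell$. The trial is aborted as soon as
$$\|x(t)\|^2+\int_a^t\|x\|^2dt'=C_2\big(\|x(a)\|^2+\ell\big).$$
Call the trial *correct* if $\|\theta^h-\theta\|\le\varepsilon$. By (1) and (8), for large $C_2$ a correct trial is aborted with conditional probability at most $e^{-c\ell}$. A *cycle* consists of all $h_0$ trials in turn. It multiplies $\|x\|^2+\ell$ by at most a constant $C_3$, and $\int\|\phi\|^2dt$ over the cycle is at most $C_3$ times the initial value of $\|x\|^2+\ell$.

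Each agent begins with one cycle, with $\ell=C_4\log T$. Throughout it, $\|x\|^2\le C\ell$. Apply (9) to the second half of each probing piece of a correct trial. If the piece is run to its end, the two end states are conditionally Gaussian with bounded mean and covariance. Until an abort, the stochastic integral has quadratic variation at most $C\ell$. Therefore $\int\phi\phi^\top dt\ge c\ell I$ over the cycle, outside an event of probability $Ce^{-c\ell}$.

By (1) again, the LS estimate $(I+\int\phi\phi^\top dt)^{-1}\int\phi\,dy^\top$ from the cycle is within $\varepsilon/2$ of $\theta$, outside an event of probability $Ce^{-c\ell}$. Let $\bar\theta_i$ be a nearest point of $\Theta$. We take $C_4$ so large that the failure probability is at most $T^{-3}$.

The agent then applies $K_i(\bar\theta_i)$ until $T_1=(h_0+1)\ell$. This lasts at least a time $\ell$. The agents are independent so far, so conditionally on success they have a warm start at $T_1$. The expected regret incurred on that event up to $T_1$ is $O(\log T)$. From $T_1$ on, they run the given policy.

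Finally, if $\|x_i\|^2$ ever reaches $T$, agent $i$ abandons the policy and runs cycles with $\ell=T$. Such a cycle ends before the horizon only if its correct trial is aborted. The conditional expected regret of this mode is therefore at most
$$CT\sum_{j\ge0}(C_3e^{-cT})^j\le CT.$$
Before abandoning, an agent incurs regret at most $CT^2$. By Lemma 1, the probability that a start-up fails or some agent abandons is $O(T^{-3})$. This event contributes $O(1)$ to the expected regret. Outside it, the given policy runs unchanged. ∎

## 4 Minimax Regret and the Number of Rounds

We turn to lower bounds for arbitrary policies. The first lemma says that the directions an agent leaves unexcited all affect its gain. It is a continuous-time form of the observation of Polderman (1986) and Simchowitz and Foster (2020).

**Lemma 3.** *There is a closed ball $\Theta_0\subset\Theta$ of positive radius such that, for all $i$ and all $\theta,\theta',\theta''\in\Theta_0$,*
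$$U_i(\theta)^\top(\theta'-\theta'')=0\quad\Longrightarrow\quad\|K_i(\theta')-K_i(\theta'')\|\ge c\|\theta'-\theta''\|.$$

**Proof.** Take an interior point $\theta_0$, and put $F=A+BK_i$ there. Differentiating the Riccati equation in a direction $Z$ gives
$$F^\top\dot P+\dot PF+U_i^\top ZG^\top P+PGZ^\top U_i=0.$$
If $U_i^\top Z=0$, then $\dot P=0$ and $\dot K_i=-R_i^{-1}Z_uG^\top P$, where $Z_u$ consists of the last $m$ rows of $Z$. The matrix $G^\top P$ has full row rank, and the remaining rows of $Z$ equal $-K_i^\top Z_u$. So $\dot K_i=0$ forces $Z=0$. Consequently, for some $c>0$ and all $Z$,
$$\|DK_i(\theta_0)Z\|+\|U_i(\theta_0)^\top Z\|\ge3c\|Z\|.$$
Take $Z=\theta'-\theta''$. On a small ball around $\theta_0$, the second term is at most $c\|Z\|$, and the first is at most $\|K_i(\theta')-K_i(\theta'')\|+c\|Z\|$. ∎

Fix any admissible inputs adapted to the pooled data. Let $\mathbb P$ be the joint law of $\theta$ and the data when $\theta$ is uniform on $\Theta_0$, and put
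$$r=1+\mathbb E\operatorname{Reg}(T).$$
We may assume that $r$ is finite.

Given deterministic horizons $s_1,\dots,s_N\in[0,T]$, let $\mathcal D_t$ be generated by $\xi$ and the paths of the $y_j$ on $[0,\min\{t,s_j\}]$. Call an event determined by the data *closed* if, on that event, each $u_j$ agrees on $[0,s_j)$ with a process $\tilde u_j$ that is progressively measurable for $(\mathcal D_t)$. In other words, the truncated data determine the inputs that produced them.

All our lower bounds follow from the next lemma.

**Lemma 4.** *Let $i\in\mathcal S$ with $\delta(\mathcal S)>0$, and suppose that $s_j\le\bar\tau$ for all $j\notin\mathcal S$. Let $J\subset[0,s_i]$ be an interval of length $\ell>0$, and let $r_J$ be the $\mathbb P$-expected regret of agent $i$ on $J$. If $\Omega_1,\dots,\Omega_W$ are closed events, then for every $\lambda\ge1$,*
$$\mathbb P\Big(\bigcup_h\Omega_h\Big)\le C\Big[\frac r\ell+\frac1\lambda+W\Big(\frac{\lambda^2r_J(r+\bar\tau)}{\ell}\Big)^{l\delta(\mathcal S)/2}\Big].\tag{13}$$

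**Proof.** *Step 1: small regret confines $\theta$ to a small set.* Let $x_j^*$ be the state under the optimal feedback, driven by the same noise. The difference $x_j-x_j^*$ is the response of a uniformly stable system to $B\nu_j$. Hence
$$\int_0^T\|x_j-x_j^*\|^2dt\le C\operatorname{Reg}(T).\tag{14}$$
Apply (6) to $x_i^*$ and Markov's inequality to (14). It follows that $X=\int_Jx_ix_i^\top dt\ge c\ell I$ outside an event of probability $Cr/\ell$. In that case the regression coefficient $\hat K=(\int_Ju_ix_i^\top dt)X^{-1}$ satisfies
$$\|\hat K-K_i(\theta)\|^2\le\frac C\ell\int_J\|\nu_i\|^2dt.$$

Put $V=\sum_j\int_0^{s_j}\phi_j\phi_j^\top dt$. For a unit vector $\Delta\in\mathcal N_{\mathcal S}(\theta)$ and $j\in\mathcal S$, we have $|\Delta^\top\phi_j|\le\|\nu_j\|$. Therefore
$$\Delta^\top V\Delta\le\sum_{j\in\mathcal S}\int_0^T\|\nu_j\|^2dt+\sum_{j\notin\mathcal S}\int_0^{s_j}\|\phi_j\|^2dt.$$
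By (14), the right side has mean at most $C(r+\bar\tau)$.

Let $\Xi$ be the set of $\theta'\in\Theta_0$ such that
$$\|\hat K-K_i(\theta')\|^2\le\frac{\lambda r_J}\ell\quad\text{and}\quad\Delta^\top V\Delta\le\lambda(r+\bar\tau)\ \text{ for all unit }\Delta\in\mathcal N_{\mathcal S}(\theta').$$
Take $\Xi$ to be empty if $X$ is singular. Markov's inequality gives $\mathbb P(\theta\notin\Xi)\le C(r/\ell+1/\lambda)$. It remains to bound $\mathbb P(\Omega_h,\ \theta\in\Xi)$ for each $h$.

*Step 2: discarding the remaining data.* We may assume that the processes $\tilde u_j$ associated with $\Omega_h$ are square integrable. Indeed, set each to zero once its energy exceeds $\kappa$, restrict $\Omega_h$ to inputs of energy at most $\kappa$, and let $\kappa\to\infty$ at the end.

Define $\tilde\phi_j,\tilde V,\tilde\Xi$ from $\tilde u_j$ and $y_j$, and put
$$\tilde L_\theta=\exp\Big(\sum_j\int_0^{s_j}\tilde\phi_j^\top\theta\,dy_j-\frac12\operatorname{tr}\theta^\top\tilde V\theta\Big).$$
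These objects are $\mathcal D_T$-measurable, and $E^0\tilde L_\theta\le1$. On $\Omega_h$ we have $\Xi=\tilde\Xi$ and $L_\theta=\tilde L_\theta L'_\theta$, where $L'_\theta$ is (4) with the integrals taken over $[s_j,T]$.

Under $P^0$, the increments of the $y_j$ after the times $s_j$ are independent of $\mathcal D_T$. They remain martingales when $\mathcal D_T$ is added to the filtration at time zero. In that filtration, $L'_\theta$ is the terminal value of a nonnegative local martingale started at one. Thus $E^0[L'_\theta\mid\mathcal D_T]\le1$.

Let $\Gamma$ be the standard Gaussian measure on the parameter space. The uniform law on $\Theta_0$ is at most $C\Gamma$, so
$$\mathbb P(\Omega_h,\ \theta\in\Xi)\le C\,E^0\int_{\tilde\Xi}\tilde L_\theta\,\Gamma(d\theta).\tag{15}$$

*Step 3: the Gaussian mass of $\tilde\Xi$.* Fix the data. The measure $\tilde L_\theta\Gamma(d\theta)$ is a multiple of a Gaussian law whose columns have precision matrix $I+\tilde V$. Its total mass has $P^0$-mean at most one.

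If $\tilde\Xi$ is nonempty, choose $\theta'\in\tilde\Xi$. Slice the parameter space parallel to the subspace of matrices with columns in $\mathcal N_{\mathcal S}(\theta')$. This subspace has dimension $l\delta(\mathcal S)$. On every slice, the conditional Gaussian density is at most $(1+\lambda(r+\bar\tau))^{l\delta(\mathcal S)/2}$. Since $i\in\mathcal S$, Lemma 3 shows that every slice meets $\tilde\Xi$ in a set of diameter at most $C(\lambda r_J/\ell)^{1/2}$.

The right side of (15) is therefore at most $C(\lambda^2r_J(r+\bar\tau)/\ell)^{l\delta(\mathcal S)/2}$. Summing over $h$ proves (13). ∎

Suppose that the closed events cover the sample space. Taking $\lambda$ to be a large constant in (13), we find a constant $C_5$ such that
$$\ell\ge C_5r\quad\Longrightarrow\quad r_J\,(r+\bar\tau)\ge c\,\ell\,W^{-2/(l\delta(\mathcal S))}.\tag{16}$$

**Remark 3.** Regressing the input on the state follows Simchowitz and Foster (2020). The Gaussian form of the posterior under feedback is classical (Kumar, 1990). Small-ball probabilities are used for decentralized estimation by Xu and Raginsky (2017).

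**Theorem 2.** *Under Assumptions 1–3, for every $T\ge T_0$ and every schedule,*
$$\mathcal R(T,\mathbf t)\asymp\Psi(T,\mathbf t):=\min_{H\ge1}\Big\{H+\int_0^T\frac{dt}{H+\tau(t)}\Big\}.$$
*The upper bound is attained by Algorithm 1 with the start-up and monitor of Lemma 2. If $\rho=\infty$, the diffusion step is omitted.*

**Proof.** Since $\tau(t)\le t$ and $H\ge\log H$, we have $\Psi\ge\log T$.

For the upper bound, let $H$ be a minimizer. Run Algorithm 1 from time $T_1$ with probing length $H+T_1$. On its own clock the instants are $(t_k-T_1)^+$. Rounds at time zero have no effect and are omitted. The shift lowers $\tau$ by at most $T_1$, which the longer probing compensates. Theorem 1 and Lemma 2 give expected regret at most $C(\Psi+\log T)\le C\Psi$.

For the lower bound, choose an agent $i$ whose ball $\mathcal S$ of radius $\rho-1$ has $\delta(\mathcal S)>0$. If $\rho=\infty$, take $\mathcal S=\mathcal V$. Partition $[0,T)$ into the intervals
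$$J_h=\{t:2^h\le r+\tau(t)<2^{h+1}\},$$
with lengths $\ell_h$. For a nonempty $J_h=[a,b)$, choose $k$ with $t_k<b\le t_{k+1}$, and set
$$s_i=b,\qquad s_j=t_{k+1-\operatorname{dist}(i,j)}\quad(j\ne i).$$
Before time $s_j$, agent $j$ has taken part in at most $k-\operatorname{dist}(i,j)$ rounds. By (3) and the triangle inequality, the whole sample space is therefore closed. For $j\notin\mathcal S$ we have $s_j\le\tau(b-)$, and $r+\tau(b-)<2^{h+1}$.

Now (16) gives $r_{J_h}\ge c\ell_h2^{-h}$ whenever $\ell_h\ge C_5r$. The other nonempty intervals contribute at most
$$C_5r\sum_{h:\,2^{h+1}>r}2^{-h}\le4C_5$$
to $\sum_h\ell_h2^{-h}$. Since $\sum_hr_{J_h}\le r$, it follows that
$$\int_0^T\frac{dt}{r+\tau(t)}\le\sum_h\ell_h2^{-h}\le Cr.$$
Taking $H=r$ shows that $\Psi\le Cr$. As $\Psi\ge\log T$, the additive one in $r$ is absorbed for $T\ge T_0$. ∎

We next optimize the schedule. We also consider *event-triggered broadcasting*, in which the $M$ instants are arbitrary stopping times of the pooled data. At each instant, all past data are revealed to all agents. Between instants, an agent uses the seed, its own observations and the broadcasts so far.

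**Theorem 3.** *Let Assumptions 1–3 hold.*

*1) Put $\mu=2+\lfloor M/\rho\rfloor$, with $\mu=2$ if $\rho=\infty$. Uniformly in $M\ge0$ and $T\ge T_0$,*
$$\inf_{\mathbf t\text{ with }M\text{ rounds}}\mathcal R(T,\mathbf t)\asymp\mu\big(T^{1/\mu}-1\big).$$

*2) For each fixed $M$, there is $c_M>0$ such that, for all large $T$, every admissible policy with $M$ event-triggered broadcasts satisfies*
$$\sup_{\theta\in\Theta}E_\theta\operatorname{Reg}(T)\ge c_MT^{1/(M+2)}.$$

**Proof.** 1) Put $a_0=0$, $a_h=t_{h\rho}$ for $1\le h\le\mu-2$, and $a_{\mu-1}=T$. On $[a_h,a_{h+1})$ we have $\tau\le a_h$. The ratios $z_h=(H+a_{h+1})/(H+a_h)$ satisfy $H\prod_{h=0}^{\mu-2}z_h=H+T$. The arithmetic–geometric mean inequality gives
$$H+\int_0^T\frac{dt}{H+\tau(t)}\ge H+\sum_{h=0}^{\mu-2}(z_h-1)\ge\mu\big(T^{1/\mu}-1\big).\tag{17}$$

Conversely, take $H=T^{1/\mu}$. Hold $\rho$ rounds at each of the times $H^{h+1}-H$, $1\le h\le\mu-2$, and any remaining rounds at $T$. The first inequality in (17) becomes an equality. All $z_h$ equal $H$ except the last, which is at most $H+1$. Thus $\Psi\le\mu(T^{1/\mu}-1)+2$. Since $\mu(T^{1/\mu}-1)\ge\log T$, Theorem 2 proves the claim.

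2) Put $\sigma_h=(\Lambda r)^{h+1}$ for $0\le h\le M+1$, where $\Lambda>1$ will depend on $M$. Suppose that $\sigma_{M+1}\le T$. For $1\le h\le M+1$, let $\Omega_h$ be the event that no broadcast occurs in $(\sigma_{h-1},\sigma_h]$. These $M+1$ events cover the sample space.

Fix $i$ and $h$. Take $\mathcal S=\{i\}$, $s_i=\sigma_h$ and $s_j=\sigma_{h-1}$ for $j\ne i$. The event $\Omega_h$ is closed: let $\tilde u_i$ be the input obtained by withholding all broadcasts after $\sigma_{h-1}$. Lemma 4 with $J=[0,\sigma_h]$ and $\bar\tau=\sigma_{h-1}$ yields
$$\mathbb P(\Omega_h)\le C\big[\Lambda^{-1}+\lambda^{-1}+(2\lambda^2/\Lambda)^{lm/2}\big].$$
Choose $\lambda$, and then $\Lambda$, so that this is less than $1/(M+1)$. This is a contradiction. Hence $(\Lambda r)^{M+2}>T$. ∎

**Remark 4.** For finite $\rho$, part 1) shows that regret $O(\log T)$ is attainable if and only if $M$ is at least a constant multiple of $\log T$. Geometric grids play a similar role in batched bandits (Perchet et al., 2016; Gao et al., 2019).

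## 5 Minimax Regret and the Number of Bits

We now allow any number of rounds, but require the messages to be binary strings. The schedule and the message lengths are fixed in advance, and each edge carries at most $b$ bits in total in each direction. Let $\mathcal R_{\rm bit}(T,b)$ be the minimax regret over these policies.

The upper bound needs a code that meets all cut constraints at once and never fails. We use random linear network coding (Ahlswede et al., 2000; Ho et al., 2006), with a union bound over differences of inputs.

**Lemma 5.** *Let $\chi>0$, $\Lambda\ge1$, and let $q$ be prime. Suppose that agent $j$ holds a vector $z_j$ over $\mathbb F_q$, and that $z=(z_1,\dots,z_N)$ lies in a commonly known set $\mathcal Z$. Assume that, for each nonempty $\mathcal S\ne\mathcal V$, at most $C_0\Lambda^{l\delta(\mathcal S)}$ elements of $\mathcal Z-\mathcal Z$ vanish on $\mathcal S$. Put*
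$$L=N+1+\Big\lceil\frac{\log\Lambda}{\chi\log q}\Big\rceil.$$
*If $N2^N(L+1)^NC_0<q$, then every agent can learn $z$ in $L$ rounds, with one field symbol per directed edge in each round.*

**Proof.** Let every transmitted symbol be an independent, uniformly random linear combination of all symbols held by its sender. By linearity, agent $i$ confuses two inputs only if it holds nothing but zeros when the protocol is run on their difference.

Fix a nonzero difference that vanishes exactly on $\mathcal S\ni i$. Let $\mathcal S_h\subset\mathcal S$ be the set of agents holding only zeros after round $h$. These sets decrease, and there are at most $(L+1)^N$ possible sequences.

If $i\in\mathcal S_L$, then $\mathcal S_{h+1}=\mathcal S_h$ for at least $L-N$ values of $h$. Such a step requires all symbols entering $\mathcal S_h$ to vanish, which has conditional probability $q^{-|\partial\mathcal S_h|}$. Connectivity and $\delta(\mathcal S_h)\ge\delta(\mathcal S)$ give
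$$|\partial\mathcal S_h|\ge\max\{1,\chi l\delta(\mathcal S)\}.$$
So $i\in\mathcal S_L$ with probability at most $(L+1)^Nq^{-1}\Lambda^{-l\delta(\mathcal S)}$. The sum over agents, sets and differences is less than one. Some choice of coefficients therefore has no confusion. ∎

**Theorem 4.** *Under Assumptions 1–3, for all $b\ge0$ and $T\ge T_0$,*
$$\mathcal R_{\rm bit}(T,b)\ge c\max\{\sqrt T\,2^{-\chi b},\ \log T\}.\tag{18}$$
*For every fixed $\beta\ge0$,*
$$\lim_{T\to\infty}\frac{\log\mathcal R_{\rm bit}(T,\beta\log_2T)}{\log T}=\max\Big\{0,\ \frac12-\chi\beta\Big\}.$$

**Proof.** *Lower bound.* Let $\mathcal S$ attain the minimum that defines $\chi$. Set $s_j=T$ on $\mathcal S$ and $s_j=0$ elsewhere. The bits entering $\mathcal S$ form one of at most $W=2^{b|\partial\mathcal S|}$ strings. Once this string is fixed, the inputs in $\mathcal S$ are nonanticipative functions of $\xi$ and the observations in $\mathcal S$. Thus each string defines a closed event.

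Apply (16) with $J=[0,T]$ and $\bar\tau=0$. Either $r>T/C_5$ or $r^2\ge cT2^{-2\chi b}$. Together with the bound $\Psi\ge\log T$ and Theorem 2, this proves (18).

*Upper bound.* If $\chi\beta=0$, use Theorem 2 with $M=0$. Otherwise fix $a\in(0,1/2)$ with $1/2-a<\chi\beta$, and a small $\eta\in(0,a/2)$. In the rest of the proof, $T$ is large in terms of $a$ and $\eta$. By Lemma 2 we may assume a warm start. Put
$$H=T^a,\quad g=T^\eta,\quad h_1=\lceil1/a\rceil,\quad\Lambda=T^{(1/2-a)/h_1}\le\sqrt H,\quad e_h=H^{-1/2}\Lambda^{-h}.$$

The agents probe for a time $H$ and then pass through phases $h=0,\dots,h_1$. Phase $h$ has length $He_h^{-2}$. The last length is $T$, so the phases cover the horizon. During phase $h$, agent $j$ applies the gain $K_j([\vartheta_h]_j)$. We construct estimates $\vartheta_h\in\Theta$ which, outside a failure event, are common to all agents and satisfy
$$\|\vartheta_h-\theta\|\le C_6\,g\,e_h.\tag{19}$$
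For large $T$, this implies $[\vartheta_h]_j=\vartheta_h$.

*Initial agreement.* By (12), each agent's own probing data give an estimate with error $O_L(e_0)$. Declare failure if one of these errors exceeds $ge_0$. Agent 1 rounds the entries of its estimate to integer multiples of $e_0$. It sends these integers modulo $\lceil6g\rceil$ along a spanning tree.

Each other agent already knows them to within $2g+1$, and so recovers them exactly. This is the usual use of side information (Wyner and Ziv, 1976). A nearest point $\vartheta_0\in\Theta$, chosen by a common rule, satisfies (19). The cost is $O(\log g)$ bits per link.

*Refinement.* Suppose that (19) holds for some $h<h_1$, and write $U_j=U_j(\vartheta_h)$. During phase $h$,
$$dy_j=(U_j^\top\theta)^\top x_j\,dt+dw_j.$$
Agent $j$ estimates $U_j^\top\theta$ by $f_j=(I+\int x_jx_j^\top dt)^{-1}\int x_j\,dy_j^\top$, with integrals over the phase. By (7), the error is $O_L(e_h/\sqrt H)=O_L(e_{h+1})$. Declare failure if it exceeds $ge_{h+1}$.

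Let $z_j$ be the integer matrix nearest to $(f_j-U_j^\top\vartheta_h)/e_{h+1}$. Then $z=(z_j)$ belongs to the commonly known set $\mathcal Z$ of integer tuples for which some real matrix $Z$ satisfies
$$\|Z\|\le C_6g\Lambda,\qquad\|z_j-U_j^\top Z\|\le2g\quad\text{for all }j.\tag{20}$$
Indeed, $Z=(\theta-\vartheta_h)/e_{h+1}$ is such a matrix.

Once all agents know $z$, they select the same solution $Z'$ of (20). Since $\delta(\mathcal V)=0$, we have $\|Z-Z'\|\le Cg$, with $C$ independent of $C_6$. Let $\vartheta_{h+1}$ be a point of $\Theta$ nearest to $\vartheta_h+e_{h+1}Z'$. It satisfies (19) if $C_6$ was chosen large enough.

*Communicating $z$.* Suppose that two elements of $\mathcal Z$ agree on $\mathcal S$. The difference $Y$ of the corresponding matrices in (20) satisfies $\|Y\|\le2C_6g\Lambda$ and $\|U_j^\top Y\|\le4g$ for $j\in\mathcal S$. By Assumption 3 and compactness, the nonzero eigenvalues of $\sum_{j\in\mathcal S}U_jU_j^\top$ are bounded below. So $Y$ lies within $Cg$ of a fixed subspace of dimension $l\delta(\mathcal S)$.

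Such matrices $Y$ are covered by $C\Lambda^{l\delta(\mathcal S)}$ balls of radius $g$. Each ball accounts for at most $Cg^{Nnl}$ integer differences of tuples. Hence at most $Cg^{Nnl}\Lambda^{l\delta(\mathcal S)}$ integer differences vanish on $\mathcal S$.

Choose a prime $q$ between $g^{Nnl+1}$ and $2g^{Nnl+1}$. Add $\lceil T\rceil$ to all entries of $z$ to make them positive, and write them in base $q$. This takes $O(1/\eta)$ digits per entry. An integer difference, together with the pattern of borrows, determines the difference of the digit vectors. The digit vectors therefore satisfy the counting hypothesis of Lemma 5 with $C_0=C_\eta g^{Nnl}$. The number $L$ is bounded as $T\to\infty$, so the lemma applies. All agents use the first valid code in a fixed ordering.

*Accounting.* The number of bits on each directed edge is at most
$$O(\log g)+h_1L\lceil\log_2q\rceil\le\Big(\frac{1/2-a}{\chi}+Ch_1\eta\Big)\log_2T+C_{a,\eta}.$$
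This is below $\beta\log_2T$ if $\eta$ is small and $T$ is large.

If decoding is impossible, an agent retains its previous estimate. By (5), Lemma 1 applies whether or not a failure occurs. The $O_L$ bounds show that the failure event has probability $O(T^{-2})$. By the Cauchy–Schwarz inequality, it contributes $O(1)$ to the expected regret. Outside it, (19) shows that each phase contributes at most $Cg^2H$.

The total expected regret is thus $O(T^{a+2\eta})$. Let $\eta\downarrow0$, and then let $a\downarrow\max\{0,1/2-\chi\beta\}$. ∎

## 6 An Example

Consider the RLC circuit of Zhu and Liu (2023), driven by Wiener noise:
$$dy_i=(\theta_1y_i+\theta_2Sy_i+\theta_3u_i)\,dt+dw_i.$$
Here $x_i=(y_i,Sy_i)^\top$, $G=(1,0)^\top$ and $l=m=1$. Let $\Theta$ be any compact set with nonempty interior on which $\theta_3\ne0$. The pairs $(A,B)$ and $(A+BK,G)$ are controllable because of their companion form.

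Suppose that the agents have the same state weight $Q$ and one of two control prices $R'\ne R''$. The two optimal gains always differ. If both were $K$, the matrices $P'/R'$ and $P''/R''$ would solve Lyapunov equations for $A+BK$ with forcing terms $Q/R'+K^\top K$ and $Q/R''+K^\top K$. Their difference would be definite. But equality of the gains means that $B^\top(P'/R'-P''/R'')=0$, a contradiction.

Hence $\delta(\mathcal S)=1$ if all agents of $\mathcal S$ have the same price, and $\delta(\mathcal S)=0$ otherwise. Assumptions 2 and 3 hold. The radius $\rho$ is the largest distance from an agent to the nearest agent with the other price. The ratio $\chi$ is the smallest edge boundary of a set of agents with one price. Table 1 applies Theorems 3 and 4 to six agents, three at each price.

**Table 1.** Exponent of $T$ in the minimax regret.

| Network | $\rho$ | $\chi$ | $M=1$ | $M=3$ | $M=6$ | $\beta\log_2T$ bits |
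|---|---|---|---|---|---|---|
| Ring, alternating prices | 1 | 2 | 1/3 | 1/5 | 1/8 | $(1/2-2\beta)^+$ |
| Ring, one price on each half | 2 | 2 | 1/2 | 1/3 | 1/5 | $(1/2-2\beta)^+$ |
| Two triangles joined by an edge, one price on each | 2 | 1 | 1/2 | 1/3 | 1/5 | $(1/2-\beta)^+$ |
| Path, one price on each half | 3 | 1 | 1/2 | 1/3 | 1/4 | $(1/2-\beta)^+$ |

Without communication, the exponent is $1/2$ in every case. The first two networks have the same graph, so the diameter does not determine the value of a round.

## 7 Concluding Remarks

For the white noise model (2) under Assumptions 1–3, we have determined how the regret of distributed adaptive control depends on communication. Diffusion LS, supplemented by a start-up and probing, is order optimal for every prescribed schedule in a jointly exciting network. The excitation radius governs the effect of rounds, and the cut ratio governs the effect of bits.

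The constants depend on the network and the parameter set, and the bit law is sharp only in its exponent. We have not determined the optimal regret when rounds and bits are limited simultaneously. Colored noise, and parameter sets on which the ranks in Assumption 3 change, also remain open.

## References

Ahlswede, R., Cai, N., Li, S.-Y. R., and Yeung, R. W. (2000). Network information flow. *IEEE Trans. Inform. Theory*, 46(4).

Cassel, A., Cohen, A., and Koren, T. (2020). Logarithmic regret for learning linear quadratic regulators efficiently. *Proc. ICML*.

Chang, T.-J. and Shahrampour, S. (2021). Regret analysis of distributed online LQR control for unknown LTI systems. arXiv:2105.07310.

Duncan, T. E., Guo, L., and Pasik-Duncan, B. (1999). Adaptive continuous-time linear quadratic Gaussian control. *IEEE Trans. Automat. Control*, 44(9).

Gao, Z., Han, Y., Ren, Z., and Zhou, Z. (2019). Batched multi-armed bandits problem. *Proc. NeurIPS*.

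Gustavsson, I., Ljung, L., and Söderström, T. (1977). Identification of processes in closed loop: identifiability and accuracy aspects. *Automatica*, 13(1).

Han, B., Kostina, V., and Hassibi, B. (2026). Quantized online LQR. arXiv:2604.11930.

Ho, T., Médard, M., Koetter, R., Karger, D. R., Effros, M., Shi, J., and Leong, B. (2006). A random linear network coding approach to multicast. *IEEE Trans. Inform. Theory*, 52(10).

Karatzas, I. and Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer.

Karpov, N. and Zhang, Q. (2023). Communication-efficient collaborative regret minimization in multi-armed bandits. arXiv:2301.11442.

Kumar, P. R. (1990). Convergence of adaptive control schemes using least-squares parameter estimates. *IEEE Trans. Automat. Control*, 35(4).

Lee, B. D., Toso, L. F., Zhang, T. T., Anderson, J., and Matni, N. (2024). Regret analysis of multi-task representation learning for linear-quadratic adaptive control. arXiv:2407.05781.

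Liu, Zhaobo (2026a). Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063.

Liu, Zhaobo (2026b). Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739.

Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). Batched bandit problems. *Ann. Statist.*, 44(2).

Polderman, J. W. (1986). On the necessity of identifying the true parameter in adaptive LQ control. *Systems Control Lett.*, 8(2).

Sadeghi Hafshejani, R. and Shirani Faradonbeh, M. K. (2026). A comprehensive analysis of learning-based control policies for stochastic continuous-time systems. arXiv:2612.02657.

Simchowitz, M. and Foster, D. J. (2020). Naive exploration is optimal for online LQR. *Proc. ICML*.

Woo, J., Joshi, G., and Chi, Y. (2026). Exploration via exploitation: the blessing of reward diversity in personalized federated RL. arXiv:2611.12964.

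Wyner, A. D. and Ziv, J. (1976). The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inform. Theory*, 22(1).

Xie, S., Zhang, Y., and Guo, L. (2021). Convergence of a distributed least squares. *IEEE Trans. Automat. Control*, 66(10).

Xu, A. and Raginsky, M. (2017). Information-theoretic lower bounds on Bayes risk in decentralized estimation. *IEEE Trans. Inform. Theory*, 63(3).

Xu, Z., Xu, Z., Jiang, R., Stone, P., and Tewari, A. (2024). Sample efficient myopic exploration through multitask reinforcement learning with diverse tasks. arXiv:2403.01636.

Zhu, X. and Liu, Zhixin (2023). Distributed least squares algorithm for continuous-time stochastic systems under cooperative excitation condition. arXiv:2309.02799.

Ziemann, I. and Sandberg, H. (2025). Regret lower bounds for learning linear quadratic Gaussian systems. *IEEE Trans. Automat. Control*, 70(1).
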